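\documentclass[11pt]{article}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}

\title{Small ball inequalities under quadratic-form positivity:\\ the exact exponential rate in Euclidean space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider pairs \((X,Y)\) of random vectors in \(\R^d\) whose joint law is symmetric and has a non-negative quadratic form. For the Euclidean norm, we prove that the best constant in
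\(\PP(\abs{X\pm Y}\le\ell)\le C\,\PP(\abs{X-Y}\le1)\)
is \((\ell\sqrt{2e/\pi}+o(1))^d\) as \(d\to\infty\), where \(\ell\ge1\) for the sum and \(\ell>1\) for the difference. The doubling constants of non-negative positive definite functions on Euclidean balls grow at the same rate. It follows that kissing numbers of lattices are at most \(2^{(0.39559\ldots+o(1))d}\). For an arbitrary norm the constants are at most \((2\ell+1)^d\), with equality for the maximum norm and integers \(\ell\ge2\). In particular, the constant \(3\) of the Alon--Yuster 123 theorem becomes \(5\) in this class, and \(5\) is the best constant in the Konyagin--Shteinikov problem.
\end{abstract}

\section{Introduction}

For independent and identically distributed (i.i.d.) real random variables \(X\) and \(Y\), \citet{AlonYuster1995} and \citet{SSW2007} proved, respectively, that
\begin{equation}\label{eq:classical}
   \PP(\abs{X-Y}\le2)\le3\,\PP(\abs{X-Y}\le1),
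   \qquad
   \PP(\abs{X+Y}\le1)\le2\,\PP(\abs{X-Y}\le1).
\end{equation}
Both constants are optimal. Alon and Yuster related the version in \(\R^d\) to kissing numbers, and \citet{DongLiLi2015} and \citet{LiMadiman2019} bounded the multidimensional constants by covering and packing numbers.

\citet{Pang2026} showed that the moment inequality \(\E\abs{X-Y}^r\le\E\abs{X+Y}^r\), \(0<r\le2\), extends unchanged from i.i.d.\ pairs to symmetric joint laws with a non-negative quadratic form. We ask what becomes of \eqref{eq:classical} in that class, in every dimension.

The question contains a problem from harmonic analysis. Konyagin and Shteinikov asked for the least \(C\) such that
\begin{equation}\label{eq:KS}
   \int_{-2}^{2}F(x)\dd x\le C\int_{-1}^{1}F(x)\dd x
\end{equation}
for every continuous non-negative positive definite function \(F\). The bounds \(3\le C\le5\) are given by \citet{EGR2017}. The upper bound goes back to \citet{Logan1988}, who studied such inequalities, and their sharpness, for translated intervals. \citet{GorbachevTikhonov2019} considered the doubling constant in \(\R^d\). They bounded it from above by coverings and from below by lattice packings, which for Euclidean balls leaves an exponential gap.

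We determine the exponential rate in both Euclidean problems. Put
\[
   \beta=\sqrt{2e/\pi}=2^{0.39559\ldots}.
\]
Theorem \ref{thm:main} shows that, under quadratic-form positivity, the best constant in
\[
   \PP(\abs{X\pm Y}\le\ell)\le C\,\PP(\abs{X-Y}\le1)
\]
is \((\beta+o(1))^d\ell^d\), uniformly in \(\ell\ge1\) for the sum and in \(\ell\ge1+1/d\) for the difference. In particular, the analogue of \eqref{eq:KS} for Euclidean balls has best constant \((\sqrt{8e/\pi}+o(1))^d\). Applied to i.i.d.\ pairs, the upper bound shows that lattice kissing numbers, and average kissing numbers of finite packings of congruent balls, are at most \((\beta+o(1))^d\). The classical bound of \citet{KL1978} is \(2^{(0.401+o(1))d}\). Theorem \ref{thm:norms} treats arbitrary norms in a fixed dimension. It shows that the constants \(3\) and \(2\) in \eqref{eq:classical} become exactly \(5\) and \(3\), and that \(C=5\) in \eqref{eq:KS}.

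The closest earlier result is due to \citet{OpenAI2026}. It states that the linear programming bound of \citet{CohnElkies2003} for sphere packing density is \((\beta/2+o(1))^d\), as conjectured by \citet{AJCHLT2020}. This corresponds to letting \(\ell\to\infty\) before \(d\to\infty\). We take two analytic ideas from that work: the perturbation of the Mellin transform of a Gaussian in Lemma \ref{lem:construction}, and the harmonic measure estimate in Lemma \ref{lem:mass}. Both lemmas are proved here in full. A bound on global density does not control the mass of a ball of bounded radius, and our main point is that the same rate holds all the way down to \(\ell=1\). This comes from Lemma \ref{lem:criterion}, which combines positive definiteness in dimension \(d+2\) with Newton's theorem.

\section{Model}

Let \(X\) and \(Y\) be random vectors in \(\R^d\). We call \((X,Y)\) a \emph{positive pair} if \((X,Y)\) and \((Y,X)\) have the same law and
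\begin{equation}\label{eq:positive}
   \E[u(X)u(Y)]\ge0
\end{equation}
for every bounded Borel function \(u:\R^d\to\R\). Mixtures of i.i.d.\ pairs are positive. So are the pairs in the discrete model and in the density model of \citet{Pang2026}.

Fix a norm \(\norm{\cdot}\) on \(\R^d\) with closed unit ball \(K\), and let \(\ell>0\). Let \(C^+(\ell)\) and \(C^-(\ell)\) be the least constants such that
\[
   \PP(\norm{X\pm Y}\le\ell)\le C^{\pm}(\ell)\,\PP(\norm{X-Y}\le1)
\]
for all positive pairs. Let \(C(\ell)\) be the least constant such that
\[
   \PP(\norm{X\pm Y-a}\le\ell)\le C(\ell)\,\PP(\norm{X-Y}\le1)
\]
for all positive pairs, both signs and all \(a\in\R^d\). Thus \(C^\pm(\ell)\le C(\ell)\).

Let \(\mathcal F\) be the set of continuous positive definite functions \(F:\R^d\to[0,\infty)\) with \(F(0)>0\). The doubling constants are
\[
   D^-(\ell)=\sup_{F\in\mathcal F}\frac{\int_{\ell K}F}{\int_KF},
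   \qquad
   D^+(\ell)=\sup_{F\in\mathcal F}\ \sup_{a\in\R^d}\frac{\int_{a+\ell K}F}{\int_KF}.
\]

We write \(\abs{\cdot}\) for the Euclidean norm and \(v_d\) for the volume of its unit ball, so that \(v_d^{1/d}\sqrt d\to\sqrt{2\pi e}\). The Fourier transform is \(\widehat f(\xi)=\int f(x)e^{-2\pi i\langle x,\xi\rangle}\dd x\), and \(\psi=\Gamma'/\Gamma\). The mean of \(\cos(t\omega_1)\) over the unit vectors \(\omega\in\R^m\) is
\[
   \Omega_m(t)=\sum_{k\ge0}\frac{\Gamma(m/2)}{k!\,\Gamma(m/2+k)}\left(-\frac{t^2}{4}\right)^k.
\]

\section{Lemmas}

The first lemma is the characteristic-function argument used by \citet{Pang2026}, in a form that allows translations.

\begin{lemma}\label{lem:comparison}
Let \((X,Y)\) be a positive pair, and let \(g:\R^d\to\R\) be continuous and positive definite. Then, for both signs and every \(a\in\R^d\),
\[
   \abs{\E g(X\pm Y-a)}\le\E g(X-Y).
\]
\end{lemma}

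\begin{proof}
By symmetry and \eqref{eq:positive}, the form \((u,v)\mapsto\E[u(X)\overline{v(Y)}]\) on bounded complex Borel functions is Hermitian and non-negative. Apply the Cauchy--Schwarz inequality with \(u(x)=e^{i\langle t,x\rangle}\) and with \(v=u\) or \(v=\overline u\). This gives
\[
   \abs{\E e^{i\langle t,X\pm Y-a\rangle}}\le\E\cos\langle t,X-Y\rangle.
\]
Now integrate in \(t\) against the measure that represents \(g\) in Bochner's theorem.
\end{proof}

\begin{lemma}\label{lem:realization}
For every norm and every \(\ell>0\), we have \(D^-(\ell)\le C^-(\ell)\) and \(D^+(\ell)\le C^+(\ell)\).
\end{lemma}

\begin{proof}
Fix \(F\in\mathcal F\) and \(a\in\R^d\). Let \(Q=[T,2T]^d\). Define \(\tau(x)=x+a\) on \(Q\) and \(\tau(x)=-x\) on \(-Q\). Let \((X,Y)\) have joint density
\[
   c_T\,F(\tau(x)-\tau(y)),\qquad x,y\in Q\cup(-Q),
\]
where \(c_T\) is a normalizing constant. This is a positive pair by Bochner's theorem. The density equals \(c_TF(x-y)\) if \(x\) and \(y\) lie in the same cube, and \(c_TF(x+y+a)\) otherwise.

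Fix \(s>0\). For large \(T\), the event \(\norm{X-Y}\le s\) forces \(X\) and \(Y\) into the same cube, and the event \(\norm{X+Y}\le s\) forces them into different cubes. Also, \(\vol(Q\cap(Q+z))/T^d\to1\) uniformly in \(z\in sK\). Hence, as \(T\to\infty\),
\[
   \frac{\PP(\norm{X-Y}\le s)}{2c_TT^d}\to\int_{sK}F,
   \qquad
   \frac{\PP(\norm{X+Y}\le s)}{2c_TT^d}\to\int_{a+sK}F.
\]
Take \(s=1\) and \(s=\ell\).
\end{proof}

\begin{lemma}\label{lem:criterion}
Let \(d\ge3\) and \(R>0\). Let \(G:[0,\infty)\to[0,\infty)\) be continuous. Assume that \(G(\abs{x})\) is positive definite on \(\R^{d+2}\) and that
\begin{equation}\label{eq:decay}
   (d+1)G(r)+rG'(r)\le0\qquad\text{for }r\ge R.
\end{equation}
Let \(\overline G\) be the mean of \(G(\abs{x})\) over \(\{x\in\R^d:\abs{x}\le R\}\). Then, for the Euclidean norm and every \(\ell\ge1\),
\[
   \overline G\cdot C(\ell)\le2d(d+1)\,\ell^d\,G(0).
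\]
\end{lemma}

\begin{proof}
By Bochner's theorem, \(G(r)=\int\Omega_{d+2}(rt)\,\kappa(\mathrm dt)\) for a positive measure \(\kappa\) on \([0,\infty)\) of mass \(G(0)\). Comparing power series gives
\[
   d\,\Omega_{d+2}(t)+t\,\Omega_{d+2}'(t)=d\,\Omega_d(t).
\]
In particular, \(t\,\Omega'_{d+2}(t)\) is bounded. So \(G\) is differentiable on \((0,\infty)\), and there
\[
   d\,G(r)+rG'(r)=H(r),\qquad\text{where}\quad H(r)=d\int\Omega_d(rt)\,\kappa(\mathrm dt).
\]
Both \(G(\abs{x})\) and \(H(\abs{x})\) are positive definite on \(\R^d\). Their sum is at most \((d+1)G(0)\) everywhere, and it is non-positive for \(\abs{x}\ge R\).

Let \((X,Y)\) be a positive pair and let \(W=X\pm Y-a\). Lemma \ref{lem:comparison} shows that \(\E H(\abs{X-Y})\ge0\) and hence that, for every \(y\in\R^d\),
\begin{equation}\label{eq:uniform}
   \E G(\abs{W-y})\le\E(G+H)(\abs{X-Y})\le(d+1)G(0)\,\PP(\abs{X-Y}\le R).
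\end{equation}

Put \(L=\ell R\). By Newton's theorem, the mean of \(\abs{w-z}^{2-d}\) over the sphere \(\abs{z}=r\) is \(\max(\abs{w},r)^{2-d}\). Since \(G\ge0\) and \(R\le L\), for \(\abs{w}\le L\) we get
\[
   \int_{\abs{y}\le2L}G(\abs{w-y})\abs{y}^{2-d}\dd y
   \ge\int_{\abs{z}\le R}G(\abs{z})\abs{w-z}^{2-d}\dd z
   \ge L^{2-d}\,v_dR^d\,\overline G.
\]
Put \(w=W\), take expectations and use \eqref{eq:uniform}. Since \(\int_{\abs{y}\le2L}\abs{y}^{2-d}\dd y=2d\,v_dL^2\), the result is
\[
   \overline G\cdot\PP(\abs{W}\le\ell R)\le2d(d+1)\,\ell^d\,G(0)\,\PP(\abs{X-Y}\le R).
\]
The class of positive pairs is invariant under dilations, so the lemma follows.
\end{proof}

The next two lemmas both use the integral
\begin{equation}\label{eq:wallis}
   \int_0^\infty e^{-t}\tanh\frac t2\,\frac{\mathrm dt}{t}
   =\sum_{k\ge1}(-1)^{k-1}\log\frac{k+1}{k}=\log\frac\pi2.
\end{equation}
To obtain it, expand \(e^{-t}\tanh(t/2)=\sum_{k\ge1}(-1)^{k-1}(e^{-kt}-e^{-(k+1)t})\), and apply Frullani's integral and Wallis's product.

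\begin{lemma}\label{lem:construction}
Let \(\varepsilon>0\). For every sufficiently large \(d\), there are a function \(G\) and a radius that satisfy the assumptions of Lemma \ref{lem:criterion} and for which
\[
   0<G(0)\le(\beta+\varepsilon)^d\,\overline G.
\]
\end{lemma}

\begin{proof}
Put \(n=d+2\) and \(\lambda=n/2\). We construct a function \(\Phi\) that is its own Fourier transform on \(\R^n\) and is positive on a ball carrying almost all of its mass. Then we average dilates of \(\Phi\) to obtain \(G\).

\smallskip
\emph{Step 1: definition of \(\Phi\).}
Fix \(N\ge2\) and put \(\eta=1/(2N)\). Fix \(\delta\in(0,1/2)\) so small that \((1-2\eta)e^{4\delta N}\le1-\eta\). The parameters \(N\) and \(\delta\) stay fixed while \(n\to\infty\), and implied constants may depend on them. Define
\[
   w(a)=(1-2\eta)\frac{e^{-2a}}{2a^2\cosh a}\,\one_{[1/N,N]}(a),
   \qquad
   h(z)=-\int_0^\infty w(a)\cosh(az)\dd a.
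\]
The function \(h\) is entire, and it and its derivatives are bounded on vertical strips. Let \(I=(-1,1+2\delta]\). Since \(e^{(u-1)a}\cosh(ua)/\cosh a=(e^{2ua}+1)/(e^{2a}+1)\), the choice of \(\delta\) gives
\begin{equation}\label{eq:domination}
   w(a)\cosh(ua)\le(1-\eta)\frac{e^{-(1+u)a}}{2a^2},
   \qquad u\in I,\ a>0.
\end{equation}

Let \(\omega\) be the symmetric, compactly supported measure on \(\R\) with density \(\frac12\lambda^2w(\lambda\abs{v})\), and let \(\kappa=\sum_{k\ge0}(-1)^k\omega^{*k}/k!\). Then \(\kappa\) is a symmetric signed measure, \(\abs{\kappa}\) has all exponential moments, and \(\int e^{zv}\kappa(\mathrm dv)=e^{\lambda h(z/\lambda)}\). Set
\[
   \Phi(r)=\int e^{-\lambda v}\exp(-\pi r^2e^{-2v})\,\kappa(\mathrm dv).
\]
The Fourier transform on \(\R^n\) exchanges the integrands at \(v\) and \(-v\). Hence \(\Phi(\abs{x})\) is continuous, integrable and equal to its Fourier transform on \(\R^n\). Its Mellin transform is
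\[
   M(s)=\int_0^\infty\Phi(r)r^{s-1}\dd r
   =\tfrac12\pi^{-s/2}\,\Gamma(s/2)\,e^{\lambda h(s/\lambda-1)},
   \qquad\re s>0.
\]

\smallskip
\emph{Step 2: estimates for \(M\).}
For \(u\in I\), write \(\sigma=\lambda(1+u)\), so that \(0<\sigma\le3\lambda\). For real \(t\), Euler's product gives
\[
   \Delta:=\log\frac{\Gamma(\sigma/2)}{\abs{\Gamma((\sigma+it)/2)}}
   =\frac12\sum_{k\ge0}\log\left(1+\frac{t^2}{(\sigma+2k)^2}\right)
   =\int_0^\infty\frac{(1-\cos(at/\lambda))\,e^{-(1+u)a}}{a(1-e^{-2a/\lambda})}\dd a.
\]
Using \eqref{eq:domination} and \(1-e^{-2a/\lambda}\le2a/\lambda\), we obtain
\[
   \lambda\re\{h(u+it/\lambda)-h(u)\}
   =\lambda\int_0^\infty w(a)\cosh(ua)(1-\cos(at/\lambda))\dd a\le(1-\eta)\Delta.
\]
The terms of the series with \(2k\le\sigma\) show that \(\Delta\ge\frac\sigma4\log(1+t^2/(4\sigma^2))\). If \(\eta\sigma\ge4\), Bernoulli's inequality therefore gives
\begin{equation}\label{eq:vertical}
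   \frac{\abs{M(\sigma+it)}}{M(\sigma)}\le e^{-\eta\Delta}
   \le\left(1+\frac{\eta t^2}{48\lambda}\right)^{-1}.
\end{equation}

Let \(L=\log M\). By \eqref{eq:domination},
\[
   V(u):=\frac1{2(1+u)}+h''(u)\ge\frac{\eta}{2(1+u)}\ge\frac\eta6.
\]
Since \(\psi'(x)\ge1/x\), it follows that
\begin{equation}\label{eq:convex}
   L''(\sigma)=\frac14\psi'(\sigma/2)+\frac{h''(u)}\lambda\ge\frac{\eta}{6\lambda}.
\end{equation}
Thus \(r(u)=\exp L'(\sigma)\) is continuous and increasing on \(I\). Uniformly for \(u\) in compact subsets of \(I\) and for real \(t\), we have \(\lambda L''(\sigma)\to V(u)\), \(L'''(\sigma+it)=O(\lambda^{-2})\), and
\begin{equation}\label{eq:rho}
   \frac{r(u)}{\sqrt n}\to\rho(u):=\sqrt{\frac{1+u}{4\pi}}\,e^{h'(u)}.
\end{equation}

\smallskip
\emph{Step 3: positivity and tails of \(\Phi\).}
Put \(R=r(1+2\delta)\). Since \(h'\le0\) on \([0,\infty)\), we have \(R\le\sqrt n\) for large \(n\). Mellin inversion gives
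\begin{equation}\label{eq:inversion}
   \frac{\Phi(r)r^\sigma}{M(\sigma)}
   =\frac1{2\pi}\int_\R\frac{M(\sigma+it)}{M(\sigma)}\,r^{-it}\dd t.
\end{equation}
Take \(r=r(u)\) and substitute \(t=\theta\sqrt\lambda\). By Taylor's formula the integrand tends to \(e^{-V(u)\theta^2/2}\), and \eqref{eq:vertical} bounds it by \((1+\eta\theta^2/48)^{-1}\). So the right-hand side, divided by \(\sqrt\lambda\), tends to \((2\pi V(u))^{-1/2}\), uniformly on compact subsets of \(I\). Consequently, for every fixed \(u_*\in I\) and all large \(n\),
\begin{equation}\label{eq:middle}
   \Phi>0\quad\text{on }[r(u_*),R].
\end{equation}

Next fix \(u_0,u_1\in I\) with \(\abs{u_1-u_0}\ge\delta\), and put \(\sigma_j=\lambda(1+u_j)\). Let \(J=(r(u_1),\infty)\) if \(u_1>u_0\), and let \(J=(0,r(u_1))\) otherwise. By \eqref{eq:vertical} and \eqref{eq:inversion}, \(\abs{\Phi(r)}\le O(\sqrt\lambda)M(\sigma_1)r^{-\sigma_1}\) for all \(r>0\). Since \(\abs{\sigma_1-\sigma_0}\ge\delta\lambda\), for large \(n\) we get
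\begin{equation}\label{eq:tails}
   \int_J\abs{\Phi(r)}r^{\sigma_0-1}\dd r
   \le e^{L(\sigma_1)+(\sigma_0-\sigma_1)L'(\sigma_1)}
   \le\vartheta M(\sigma_0),
   \qquad\vartheta:=e^{-\eta\delta^2\lambda/12}.
\end{equation}
The second inequality is Taylor's formula together with \eqref{eq:convex}.

It remains to treat small radii. We have \(\Omega_n(z)=\prod_k(1-z^2/j_k^2)\), where the \(j_k\) are the positive zeros of the Bessel function \(J_{n/2-1}\), and \(j_k>n/2-1\); see \citet[Chapter XV]{Watson1944}. The coefficient of \(z^2\) gives \(\sum_kj_k^{-2}=1/(2n)\). Since \(1-x\ge e^{-2x}\) on \([0,1/2]\),
\[
   \Omega_n(z)\ge e^{-z^2/n},\qquad0\le z\le n/4,\ n\ge8.
\]
Fix \(b>0\) with \(2\pi b\le1/4\) and \(8\pi^2b^2<\eta\delta^2/12\), and let \(r\le b\sqrt n\). As \(\Phi\) is its own Fourier transform,
\[
   \Phi(r)=n\,v_n\int_0^\infty\Phi(y)\,\Omega_n(2\pi ry)\,y^{n-1}\dd y.
\]
On \([r(0),R]\) we use \eqref{eq:middle} and the lower bound for \(\Omega_n\). Off this interval we use \(\abs{\Omega_n}\le1\) and \eqref{eq:tails}, with \(u_0=1\) and \(u_1\in\{0,1+2\delta\}\). For large \(n\) this gives
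\[
   \Phi(r)\ge n\,v_nM(n)\left\{(1-2\vartheta)e^{-8\pi^2b^2\lambda}-2\vartheta\right\}>0.
\]
Since \(\rho(u)\to0\) as \(u\downarrow-1\), we may choose \(u_*\) in \eqref{eq:middle} with \(\rho(u_*)<b\). Therefore \(\Phi>0\) on all of \([0,R]\) for large \(n\).

\smallskip
\emph{Step 4: definition of \(G\).}
Put \(q=\delta\lambda\) and \(p=n+q\). Define
\[
   G(r)=\int_0^1\{t^n\Phi(tr)+\Phi(r/t)\}\,t^{q-1}\dd t.
\]
The Fourier transform on \(\R^n\) exchanges the two terms in braces. So \(G(\abs{x})\) is continuous, integrable and equal to its Fourier transform. For \(r>0\) we have \(G=A+B\), where
\[
   A(r)=r^{-p}\int_0^r\Phi(y)y^{p-1}\dd y,
   \qquad
   B(r)=r^q\int_r^\infty\Phi(y)y^{-q-1}\dd y.
\]
By \eqref{eq:tails} with \(u_0=1+\delta\) and \(u_1=1+2\delta\),
\begin{equation}\label{eq:ptail}
   \int_R^\infty\abs{\Phi(y)}y^{p-1}\dd y\le\vartheta M(p).
\end{equation}
Write \(G(r)=\int_0^\infty\Phi(y)y^{p-1}k_r(y)\dd y\), where \(k_r(y)=\min(r^{-p},r^qy^{-p-q})\). The weight \(k_r\) is non-increasing and \(\Phi>0\) on \([0,R]\). Hence
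\[
   G(r)\ge k_r(R)(1-2\vartheta)M(p)>0.
\]
Thus \(G\) is non-negative. Being its own Fourier transform, it is also positive definite on \(\R^{d+2}\).

For \(r\ge R\), \eqref{eq:ptail} gives \(A(r)\ge(1-\vartheta)M(p)r^{-p}\) and \(\abs{B(r)}\le\vartheta M(p)r^{-p}\). Since \(rG'=-pA+qB\), for large \(n\) we have
\[
   (d+1)G(r)+rG'(r)=-(q+1)A(r)+(p-1)B(r)\le0,\qquad r\ge R.
\]
So \(G\) satisfies the assumptions of Lemma \ref{lem:criterion} with radius \(R\), and also with radius \(R'=(1+1/d)R\). We use \(R'\).

\smallskip
\emph{Step 5: the ratio \(G(0)/\overline G\).}
The shell \(R\le\abs{x}\le R'\) occupies at least half of the ball of radius \(R'\) in \(\R^d\). On this shell \(G\ge(1-2\vartheta)M(p)(R')^{-p}\), and \((R'/R)^p\) is bounded. Also, \(G(0)=(1/p+1/q)\,n\,v_nM(n)\), and \(M(p)\ge M(n)r(1)^q\) by convexity of \(L\). Therefore
\[
   G(0)/\overline G\le O(1)\,v_nR^n\,(R/r(1))^q.
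\]
By \eqref{eq:rho},
\[
   \limsup_{d\to\infty}\,(G(0)/\overline G)^{1/d}
   \le\sqrt{2\pi e}\;\rho(1+2\delta)\left(\frac{\rho(1+2\delta)}{\rho(1)}\right)^{\delta/2}.
\]
The function \(\rho\) does not depend on \(\delta\), so the right-hand side tends to \(\sqrt e\,e^{h'(1)}\) as \(\delta\downarrow0\). Finally, \eqref{eq:wallis} shows that
\[
   -h'(1)=\left(1-\frac1N\right)\int_{1/N}^N\frac{e^{-2a}\tanh a}{2a}\dd a\to\frac12\log\frac\pi2
\]
as \(N\to\infty\). Hence \(\sqrt e\,e^{h'(1)}\to\beta\). It suffices to choose \(N\) large and then \(\delta\) small.
\end{proof}

The last lemma is essentially the mass estimate of \citet{OpenAI2026}.

\begin{lemma}\label{lem:mass}
Let \(0<c<1/\pi\). For every sufficiently large \(d\), every radial Schwartz function \(f\) on \(\R^d\) satisfies
\[
   \int_{\abs{x}\le c\sqrt d}\abs{f(x)}\dd x\le\frac13\left(\norm{f}_1+\norm{\widehat f}_1\right).
\]
\end{lemma}

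\begin{proof}
In this proof \(\lambda=d/2\) and \(R=c\sqrt d\). Assume that \(\norm{f}_1+\norm{\widehat f}_1=1\). For \(0\le\re z<1\), define
\[
   Z(z)=\int f(x)(\abs{x}/R)^{-2\lambda z}\dd x,
   \qquad
   U(z)=\frac{1-z}{1+z}\,Z(z).
\]
One integration by parts in the radial variable shows that \(U\) extends to a bounded continuous function on the strip \(0\le\re z\le1\), analytic in its interior. On the line \(\re z=0\) we have \(\abs{U}\le1\).

For \(0<\re z<1\), the formula for the Fourier transform of a power of \(\abs{x}\) gives
\[
   Z(z)=R^{2\lambda z}\pi^{2\lambda z-\lambda}\,
   \frac{\Gamma(\lambda-\lambda z)}{\Gamma(\lambda z)}
   \int\widehat f(\xi)\abs{\xi}^{2\lambda(z-1)}\dd\xi.
\]
Letting \(\re z\uparrow1\), we obtain
\[
   \abs{U(1+iy)}\le\frac{(\pi R^2)^\lambda}{\lambda\abs{2+iy}}
   \abs{\frac{\Gamma(1+i\lambda y)}{\Gamma(\lambda+i\lambda y)}}.
\]
Put \(g(y)=\int_0^1\log\abs{x+iy}\dd x\). Since \(\psi(z)=\log z+O(1/\abs{z})\) for \(\re z\ge1\),
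\begin{align*}
   \log\abs{\frac{\Gamma(\lambda+i\lambda y)}{\Gamma(1+i\lambda y)}}
   &=\int_1^\lambda\re\psi(x+i\lambda y)\dd x\\
   &\ge\lambda\log\lambda+\lambda g(y)-\log(1+\lambda\abs{y})-O(\log d).
\end{align*}
Hence, uniformly in \(y\) and \(f\),
\[
   \log\abs{U(1+iy)}\le\lambda\{\log(2\pi c^2)-g(y)\}+O(\log d).
\]

Let \(0<\sigma\le1/2\). The harmonic measure of the strip, seen from \(\sigma+i\tau\), has density \(\sigma P_\sigma(y-\tau)\) on the line \(\re z=1\), where
\[
   P_\sigma(y)=\frac{\sin\pi\sigma}{2\sigma(\cosh\pi y+\cos\pi\sigma)}
\]
is a probability density. Since \(\log\abs{U}\) is subharmonic and bounded above,
\begin{equation}\label{eq:poisson}
   \log\abs{U(\sigma+i\tau)}\le-\lambda\sigma\,m_\sigma(\tau)+O(\log d),
\end{equation}
where
\[
   m_\sigma(\tau)=\int_\R P_\sigma(y)g(y+\tau)\dd y-\log(2\pi c^2).
\]

As \(\sigma\downarrow0\), the densities \(P_\sigma\) are bounded by a multiple of \(e^{-\pi\abs{y}}\) and converge to the logistic density \(P_0(y)=\frac\pi4\cosh^{-2}(\pi y/2)\). Its characteristic function is \(t/\sinh t\). Frullani's integral gives
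\[
   g(0)=\int_0^\infty\left(e^{-t}-\frac{1-e^{-t}}t\right)\frac{\mathrm dt}t,
   \qquad
   g(y)-g(0)=\int_0^\infty\frac{(1-e^{-t})(1-\cos yt)}{t^2}\dd t.
\]
By Tonelli's theorem and \eqref{eq:wallis},
\[
   \int_\R P_0\,g
   =\int_0^\infty\left(e^{-t}-\frac{1-e^{-t}}{\sinh t}\right)\frac{\mathrm dt}t
   =-\int_0^\infty e^{-t}\tanh\frac t2\,\frac{\mathrm dt}t
   =\log\frac2\pi.
\]
Thus \(m_\sigma(0)\to-\log(\pi^2c^2)>0\). Fix \(\sigma\) with \(m_\sigma(0)>0\).

Both \(P_\sigma\) and \(g\) are even. On \([0,\infty)\) the first is decreasing and the second is increasing, so \(m_\sigma(\tau)\ge m_\sigma(0)\) for all \(\tau\). Moreover, \(g(y)\ge\max(-1,\log\abs{y})\). Hence \(m_\sigma(\tau)\ge\gamma\log(2+\abs{\tau})\) for some \(\gamma>0\) that depends only on \(c\) and \(\sigma\). Since \(\abs{Z}\le3\abs{U}\) on \(\re z=\sigma\), \eqref{eq:poisson} gives
\[
   \int_\R\abs{Z(\sigma+i\tau)}\dd\tau
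   \le d^{O(1)}\int_\R(2+\abs{\tau})^{-\gamma\sigma\lambda}\dd\tau\to0,
\]
uniformly in \(f\).

Finally, use the variable \(v=-2\lambda\log(\abs{x}/R)\). Because \(f\) is radial, there is a continuous function \(\phi\) with \(Z(z)=\int_\R\phi(v)e^{zv}\dd v\) and \(\int_{\abs{x}\le R}\abs{f}=\int_0^\infty\abs{\phi}\). Fourier inversion gives
\[
   \abs{\phi(v)}\le\frac{e^{-\sigma v}}{2\pi}\int_\R\abs{Z(\sigma+i\tau)}\dd\tau.
\]
Integrating over \(v>0\) completes the proof.
\end{proof}

\section{Main results}

\begin{theorem}\label{thm:main}
Let \(\beta=\sqrt{2e/\pi}\) and \(0<\varepsilon<1\). There is \(d_0\) such that, for the Euclidean norm on \(\R^d\) with \(d\ge d_0\) and for every \(\ell\ge1\),
\[
   (\beta-\varepsilon)^d\ell^d\le D^+(\ell)\le C^+(\ell)\le C(\ell)\le(\beta+\varepsilon)^d\ell^d.
\]
If \(\ell\ge1+1/d\), the same inequalities hold with \(D^-\) and \(C^-\) in place of \(D^+\) and \(C^+\).
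\end{theorem}

\begin{proof}
The upper bound follows from Lemma \ref{lem:criterion} and from Lemma \ref{lem:construction} applied with \(\varepsilon/2\). In view of Lemma \ref{lem:realization}, it remains to bound \(D^\pm(\ell)\) from below.

Fix \(c<1/\pi\) with \(c\sqrt{2\pi e}>\beta-\varepsilon\). Put \(R=c\sqrt d\) and \(B=\{x:\abs{x}\le R\}\). For large \(d\), Lemma \ref{lem:mass} shows that every real radial Schwartz function \(f\) satisfies
\[
   \abs{\int_Bf}\le\frac12\left(\int_{B^c}\abs{f}+\norm{\widehat f}_1\right).
\]
Apply the Hahn--Banach theorem in the real space \(L^1(B^c)\oplus_1L^1(\R^d)\). It gives real measurable functions \(\alpha_1,\alpha_2\), bounded by \(1/2\) in absolute value, such that
\begin{equation}\label{eq:HB}
   \int_Bf=\int_{B^c}\alpha_1f+\int_{\R^d}\alpha_2\widehat f
\end{equation}
for all such \(f\). After averaging over rotations, we may assume that \(\alpha_1\) and \(\alpha_2\) are radial. Then \eqref{eq:HB} holds for every real Schwartz function, because neither side changes when \(f\) is replaced by its radial average.

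Define the positive measure \(\mu=\delta_0+(1+\alpha_1)\one_{B^c}\dd x\). By \eqref{eq:HB} and \(f(0)=\int\widehat f\),
\[
   \int f\dd\mu=\widehat f(0)+\int(1-\alpha_2)\widehat f.
\]
Let \(0<s<R/2\). Let \(\varphi\) be a smooth even probability density, supported in \(\{\abs{x}\le s\}\), with \(\widehat\varphi\ge0\). The function \(F=\mu*\varphi\) is non-negative, and
\[
   F(x)=1+\int(1-\alpha_2(\xi))\,\widehat\varphi(\xi)\,e^{-2\pi i\langle x,\xi\rangle}\dd\xi.
\]
Hence \(F\in\mathcal F\). Moreover,
\[
   \int_{\abs{x}\le R-s}F=1,
   \qquad
   F(x)\ge\frac12\quad\text{for }\abs{x}>R+s.
\]
Use the function \(F((R-s)x)\) in the definition of \(D^\pm(\ell)\), with \(\abs{a}\) large in the case of \(D^+\), and let \(s\downarrow0\). This gives
\[
   D^+(\ell)\ge\tfrac12\,\ell^d\,v_dR^d,
   \qquad
   D^-(\ell)\ge\tfrac12(\ell^d-1)\,v_dR^d.
\]
If \(\ell\ge1+1/d\), then \(\ell^d-1\ge\ell^d/2\). Since \((v_dR^d)^{1/d}\to c\sqrt{2\pi e}>\beta-\varepsilon\), both lower bounds follow.
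\end{proof}

\begin{corollary}\label{cor:kissing}
Let \(\varepsilon>0\). For all sufficiently large \(d\), all \(\ell\ge1\) and all \(a\in\R^d\), the following statements hold.
\begin{enumerate}
\item If \(S\subset\R^d\) is finite and its points are at Euclidean distance at least \(1\) from each other, then
\[
   \#\{(x,y)\in S^2:\abs{x-y-a}\le\ell\}\le(\beta+\varepsilon)^d\ell^d\,\#S.
\]
\item If \(\Lambda\subset\R^d\) is a lattice whose shortest non-zero vector has length \(1\), then
\[
   \#\{v\in\Lambda:\abs{v-a}\le\ell\}\le(\beta+\varepsilon)^d\ell^d.
\]
\end{enumerate}
In particular, the kissing number of a lattice, and the average number of balls touched by a ball in a finite packing of congruent balls, are at most \(2^{(0.39559\ldots+o(1))d}\).
\end{corollary}

\begin{proof}
Let \(t>1\), and let \(X\) and \(Y\) be independent and uniform on \(tS\). Then \(\PP(\abs{X-Y}\le1)=1/\#S\). Apply the upper bound of Theorem \ref{thm:main} with radius \(t\ell\) and center \(ta\), and let \(t\downarrow1\). This proves the first statement.

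For the second, take \(S=\{x\in\Lambda:\abs{x}\le T\}\). As \(T\to\infty\), each fixed \(v\in\Lambda\) has \((1-o(1))\#S\) representations \(v=x-y\) with \(x,y\in S\). The last assertion is the case \(\ell=1\), \(a=0\).
\end{proof}

We now turn to arbitrary norms in a fixed dimension.

\begin{theorem}\label{thm:norms}
For every \(d\ge1\), every norm on \(\R^d\) and every \(\ell>0\),
\[
   C(\ell)\le(2\ell+1)^d.
\]
For the maximum norm, \(D^+(\ell)=C^+(\ell)=(2\ell+1)^d\) whenever \(2\ell\) is a positive integer, and \(D^-(\ell)=C^-(\ell)=(2\ell+1)^d\) whenever \(\ell\ge2\) is an integer.
\end{theorem}

\begin{proof}
First we prove the upper bound. Let \(A=K/2\) and \(g=\one_A*\one_A/\vol(A)\). The function \(g\) is continuous and positive definite, and \(0\le g\le\one_K\). Let \((X,Y)\) be a positive pair, let \(W=X\pm Y-a\), and put
\[
   m=\PP(\norm{W}\le\ell),\qquad p=\PP(\norm{X-Y}\le1).
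\]
Let \(\nu\) be the restriction of the law of \(W\) to \(\ell K\). By Lemma \ref{lem:comparison}, for every \(z\in\R^d\),
\[
   (\nu*g)(z)\le\E g(W-z)\le\E g(X-Y)\le p.
\]
The function \(\nu*\one_A\) vanishes outside \((2\ell+1)A\), has integral \(m\vol(A)\), and satisfies
\[
   \int(\nu*\one_A)^2=\vol(A)\int(\nu*g)\dd\nu\le\vol(A)\,pm.
\]
The Cauchy--Schwarz inequality gives \(m^2\vol(A)^2\le(2\ell+1)^d\vol(A)^2\,pm\). Hence \(m\le(2\ell+1)^dp\).

Next we prove the lower bounds. By Lemma \ref{lem:realization}, it suffices to treat \(D^\pm\). By taking products \(F(x_1)\cdots F(x_d)\), we may also assume that \(d=1\). The idea is to move the non-zero points of \(\mathbb Z\) slightly, in directions of our choice. Spreading the displacement over many scales makes its direction almost invisible to the Fourier transform.

Fix an integer \(k\ge2\) and \(0<\theta<1\). Let \(V\) have density \(1/(Nv)\) on \([e^{-N}/4,1/4]\), and put
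\[
   c(t)=\E\cos(tV),\qquad s(t)=\E\sin(tV).
\]
Over any bounded subinterval of \((0,\infty)\), the integral of \(x^{-1}\sin x\) lies in \([-2,2]\), and that of \(x^{-1}\cos x\) is at least \(-2\). Hence
\[
   \abs{s(t)}\le2/N,\qquad-2/N\le c(t)\le1,\qquad t\in\R.
\]
Let \(e_k=-1\), and let \(e_j=1\) for all other \(j\ge1\). Define the finite symmetric measure
\[
   \mu=\delta_0+\sum_{j\ge1}\theta^j\,\E\left[\delta_{j+e_jV}+\delta_{-j-e_jV}\right].
\]
The Poisson kernel \(P(t)=1+2\sum_{j\ge1}\theta^j\cos jt\) lies between \(\frac{1-\theta}{1+\theta}\) and \(\frac{1+\theta}{1-\theta}\). Therefore
\begin{align*}
   \int e^{itx}\mu(\mathrm dx)
   &=1-c(t)+c(t)P(t)-2s(t)\sum_{j\ge1}e_j\theta^j\sin jt\\
   &\ge\frac{1-\theta}{1+\theta}-\frac2N\cdot\frac{1+3\theta}{1-\theta}.
\end{align*}
Fix \(N\) so large that the last expression is positive.

Let \(\varphi\) be a continuous positive definite probability density supported in \((-e^{-N}/4,e^{-N}/4)\). Then \(F=\mu*\varphi\) belongs to \(\mathcal F\). The term \(\delta_0\) contributes to \(F\) only inside \([-1,1]\). The terms with \(1\le j\le k\) contribute only inside \(\pm[1,k]\), and those with \(j>k\) only outside \([-k,k]\). Hence
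\[
   \int_{-1}^1F=1,
   \qquad
   \int_1^kF=\sum_{j=1}^k\theta^j,
   \qquad
   \int_{-k}^kF=1+2\sum_{j=1}^k\theta^j.
\]
Letting \(\theta\uparrow1\) gives \(D^+((k-1)/2)\ge k\) and \(D^-(k)\ge2k+1\), as required.
\end{proof}

\begin{corollary}\label{cor:line}
Every positive pair of real random variables satisfies
\[
   \PP(\abs{X-Y}\le2)\le5\,\PP(\abs{X-Y}\le1),
   \qquad
   \PP(\abs{X+Y}\le1)\le3\,\PP(\abs{X-Y}\le1).
\]
Both constants are optimal, even among pairs with a bounded and compactly supported joint density. The best constant in the Konyagin--Shteinikov inequality \eqref{eq:KS} is \(5\).
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:norms} with \(d=1\). The pairs constructed in Lemma \ref{lem:realization} have bounded and compactly supported densities.
\end{proof}

\begin{remark}
The lower bounds in Theorem \ref{thm:main} concern the full class of positive pairs. We do not determine the exponential rate for i.i.d.\ pairs, and we do not claim that Corollary \ref{cor:kissing} is sharp. That corollary bounds lattice kissing numbers and average kissing numbers. It does not give the same bound for the largest number of balls that can touch one ball in an arbitrary packing. The Euclidean rate of \(C^+(\ell)\) for \(\ell<1\) is also left open.
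\end{remark}

\end{document}
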